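# Conditional Lower Bounds and a Time–Degree Trade-off for Almost Navigable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Avi and Musco showed that every set of $n$ points has a $(1-\epsilon)$-almost navigable graph of average degree $O(1/\epsilon)$, which can be built in near-linear time. This degree is optimal in the worst case. Their experiments, however, find far sparser graphs on real data, using a quadratic-time method. We ask whether a fast algorithm can find such graphs whenever they exist.

Under the Hitting Set Conjecture, it cannot. For every $\delta>0$ there is an $\alpha>0$ such that, for every sufficiently small fixed $\epsilon$, no $O(n^{2-\delta})$ time algorithm can guarantee average degree $\epsilon^{-\alpha}$. This holds even for Euclidean points in $O(\log n)$ dimensions that have a *fully* navigable graph of average degree $5$. Such an algorithm also cannot guarantee average degree $c/\epsilon$, for an absolute constant $c$, when a fully navigable graph of average degree $O(\epsilon^{-(1-\alpha)})$ is promised. A node-by-node version of these bounds holds under the Strong Exponential Time Hypothesis.

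A polynomial loss in $1/\epsilon$ is also sufficient. For any distance function without ties, we build a $(1-\epsilon)$-almost navigable graph in expected time $n^{2-\delta}\operatorname{poly}(1/\epsilon,\log n)$, counting each distance evaluation as one step. Its size is within a factor $O(\epsilon^{-\delta}\log^2(1/\epsilon))$ of the sparsest $(1-\epsilon/2)$-almost navigable graph.

## 1 Introduction

Graph-based indices such as HNSW [12] and DiskANN [14] answer a nearest neighbor query by walking along edges toward it. Their memory use and their cost per step both grow with the degree of the graph. A basic task is therefore to build a sparse graph in which the walk can keep making progress, and to do so in much less than quadratic time.

### 1.1 Almost Navigability

Let $P$ be a set of $n$ points with a distance function $d$, where $d(p,p)=0$ and $d(p,r)>0$ for $p\ne r$. As in [3], we assume that distances are unique. We say that $s$ *covers* $r$ for $p$ if $d(s,r)<d(p,r)$. Degree always means out-degree.

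**Definition 1 (Almost Navigable Graph [3]).** A set $\Gamma\subseteq P\setminus\{p\}$ is an *$\epsilon$-cover* for $p$ if at most $\epsilon(n-1)$ points $r\neq p$ are covered for $p$ by no member of $\Gamma$. A directed graph on $P$ is *$(1-\epsilon)$-almost navigable* if the out-neighborhood of each node is an $\epsilon$-cover for that node. It is *fully navigable* if this holds with $\epsilon=0$.

Our $\epsilon$ is $1-\gamma$ in the notation of [3]. Let $k_\epsilon(p)$ be the size of the smallest $\epsilon$-cover for $p$. The least average degree of a $(1-\epsilon)$-almost navigable graph is then $\mathrm{OPT}_\epsilon=\frac1n\sum_p k_\epsilon(p)$.

Full navigability can require average degree about $\sqrt n$ [10, 16]. The optimum can be approximated within $O(\log n)$ in $\tilde O(n^2)$ time, and quadratic time is necessary, either under the Strong Exponential Time Hypothesis (SETH) or for black-box distances [9, 11]. See [6] for later work on general metrics.

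Avi and Musco [3] avoid both obstacles. They prove $\mathrm{OPT}_\epsilon\le 4/\epsilon$, and they reach degree $O(1/\epsilon)$ with $O(n\log n/\epsilon)$ distance evaluations. Waizer and Danieli [16] then showed that the worst-case value of $\mathrm{OPT}_\epsilon$ is $\Theta(\min\{1/\epsilon,\sqrt n\})$.

**Limitations of the worst-case bound.** For $\epsilon=0.005$, the bound $4/\epsilon$ equals $800$. The average degrees measured in [3] at this value lie between $6.6$ and $22.1$. They come from a pruning procedure that scans the whole dataset for each node, which on the billion-point datasets could only be run for a sample of nodes.

Existing lower bounds do not say whether this cost is needed. The bound of [16] concerns datasets that have no sparse graph at all. The quadratic bounds of [9, 11] depend on finding a single hidden pair of points, and an almost navigable graph may ignore any one pair.

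### 1.2 Our Contributions

We use two standard hypotheses, both for randomized algorithms. In each, the input consists of two families $\mathcal A,\mathcal B$ of $n$ subsets of $[c\log n]$, and the hypothesis is that for every $\delta>0$ there is a $c$ for which the problem has no $O(n^{2-\delta})$ time algorithm.

- The *Hitting Set Conjecture* [2] concerns deciding whether some set in $\mathcal A$ intersects every set in $\mathcal B$.
- The *Orthogonal Vectors Conjecture* concerns deciding whether some set in $\mathcal A$ is disjoint from some set in $\mathcal B$. It follows from SETH [15].

Our main result says that fast algorithms must lose a power of $1/\epsilon$, until they reach the worst-case bound.

**Theorem 1.** *Assume the Hitting Set Conjecture. For every $\delta\in(0,1)$ there are $\alpha,\epsilon_0>0$ such that the following holds for every fixed $\epsilon\in(0,\epsilon_0]$ and every fixed integer $k\ge1$. No $O(n^{2-\delta})$ time algorithm, given $n$ points in $O(\log n)$-dimensional Euclidean space with $\mathrm{OPT}_0\le k+4$, outputs with probability $2/3$ a $(1-\epsilon)$-almost navigable graph of average degree at most*
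$$\Delta:=\min\Big\{k\,\epsilon^{-\alpha},\ \frac{1}{2048\,\epsilon}\Big\}.$$

The constant in the dimension depends on $\delta,\epsilon,k$. The hard instances have unique distances and $O(\log n)$-bit coordinates.

Taking $k=1$ separates degree $5$ from degree $\epsilon^{-\alpha}$. Taking $k=\lceil\epsilon^{-(1-\alpha)}\rceil$ shows that the degree achieved in [3] cannot be improved beyond an absolute constant factor in time $O(n^{2-\delta})$, even on datasets that have polynomially sparser fully navigable graphs.

If the algorithm must do well at nearly every easy node, and not only on average, then SETH suffices.

**Theorem 2.** *Assume the Orthogonal Vectors Conjecture. With the same quantifiers as in Theorem 1, no $O(n^{2-\delta})$ time algorithm, given $n$ points in $O(\log n)$-dimensional Euclidean space, outputs with probability $2/3$ a $(1-\epsilon)$-almost navigable graph in which all but $\log n$ of the nodes with $k_0(p)\le k+3$ have degree at most $\Delta$.*

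Both theorems are proven in Section 2. We start from Rubinstein's communication protocol for set disjointness [13], which belongs to the distributed PCP framework of [1]. It yields instances in which a node has a small cover only through hidden partners.

One such node has no effect on the average degree, so we fill the dataset with copies of the nodes whose partners have not been found yet. This creates the main difficulty. Copies cover one another, by the same clique argument that gives the upper bound in [3]. We prevent this by splitting the targets into groups and giving each copy a random shift in each group. The shifts come from a small pool, so that many copies can still share the same partners.

Our second contribution is an algorithm whose guarantee has the same form as the lower bound.

**Theorem 3.** *Let $\delta\in[0,1]$ and $\epsilon\in(0,1/4]$, and put $\Phi=\epsilon^{-\delta}\log^2(1/\epsilon)$. There is an algorithm that, for any distance function with unique distances, outputs with probability $1-O(1/n)$ a $(1-\epsilon)$-almost navigable graph of average degree*
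$$O\big(\min\{\Phi\cdot \mathrm{OPT}_{\epsilon/2},\ 1/\epsilon\}\big).$$
*All but $O(1/\epsilon)$ nodes $p$ have degree $O(\min\{\Phi\cdot k_{\epsilon/2}(p),1/\epsilon\})$. The algorithm uses $n\log n\cdot\operatorname{poly}(1/\epsilon)$ distance evaluations and $n^{2-\delta}\operatorname{poly}(1/\epsilon,\log n)$ expected additional time.*

Theorem 3 is proven in Section 3. The algorithm runs greedy set cover at all nodes simultaneously, and finds useful edges without examining all pairs. It combines the stable lotteries of Cheng, Jiang, Munagala and Wang [7], bucketing in the style of Christiani and Pagh [8], and Bentley's dominance recursion [4].

Since $\mathrm{OPT}_{\epsilon/2}\le\mathrm{OPT}_0$, the upper and lower bounds apply to the same benchmark. Assuming the Hitting Set Conjecture, they give a dichotomy for small fixed $\epsilon$. A loss polylogarithmic in $1/\epsilon$ is achievable in $\tilde O(n^2)$ time. For each fixed saving in the exponent of $n$, a loss polynomial in $1/\epsilon$ is necessary and sufficient. The closest analogue we know is Chen's characterization of approximate maximum inner product search [5]. That problem asks for one pair, so the difficulties caused by averaging and by copies do not arise there.

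## 2 Lower Bounds

### 2.1 From Set Systems to Euclidean Datasets

We first turn a set system into a dataset. Let $R$ be a set of at least two *types*, and let $N$ be a multiple of $|R|$. Suppose we are given:

- between $N$ and $2N$ *sources* $p$, each with a set $U_p\subseteq R$ of size $u$, such that $|U_p\cap U_{p'}|\le\lambda u$ for $p\ne p'$;
- at most $N/|R|$ *helpers* $s$, each with a set $S_s\subseteq R$.

**Lemma 4.** *Let $D\ge1$ and $Y=1+4\lambda D$. Suppose that*
$$\frac{16\,Y|R|}{u}\le\frac1\epsilon\qquad\text{and}\qquad u\ge16\,Y(D+3)\ln(4N).\tag{1}$$
*In time $N\operatorname{poly}(|R|,\log N)$ we can build a random set $P\subset\mathbb R^{|R|+1}$ of at most $4N$ points, including one for each source and each helper. With probability $1-O(1/N)$, its distances are unique and the following hold.*

*(a) If $U_p$ lies in the union of $k$ helper sets, then $k_0(p)\le k+3$. If this is true of every source, then $\mathrm{OPT}_0\le k+4$.*

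*(b) For every source $p$, every $\epsilon$-cover for $p$ of size at most $D$ contains a helper $s$ with $|S_s\cap U_p|>u/(4D)$.*

*Proof.* **Construction.** The *core* consists of the sources, the helpers, and one further point called the *hub*. For each type $r$, independently choose a uniformly random numbering $\pi_r$ of the sources by $1,2,\dots$. Give each core point $x$ a score vector $v_x\in\mathbb Z^R$:

- a source $p$ has $v_p(r)=1+\pi_r(p)$ for $r\in U_p$, and $0$ elsewhere;
- a helper $s$ has $v_s(r)=2N+2$ for $r\in S_s$, and $0$ elsewhere;
- the hub has score $1$ at every type.

Put $V=(2N+2)|R|$, $J=2V$, $E=V^2+(4NJ)^2$ and $H=10E$. List the core in any order and place its $i$-th point $x$ at $(v_x,iJ)$. For each type $r$, add $N/|R|$ *targets* at $(He_r,z)$ for $z=1,\dots,N/|R|$, where $e_r$ is a standard basis vector. Then $2N\le|P|\le4N$.

The squared distances are as follows.

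| Pair | Squared distance |
|---|---|
| two core points, or two targets of one type | at most $E$ |
| a core point $x$ and a target of type $r$ | $H^2-2Hv_x(r)$ plus a term in $[0,E]$ |
| targets of different types | at least $2H^2$ |

The middle value lies in $[0.8H^2,H^2+E]$, and $2H>E$. This gives the first two of the following facts.

- **(F1)** Seen from a target of type $r$, targets of type $r$ are closer than core points, and core points are closer than targets of other types. Among core points, a strictly higher score at $r$ means a strictly smaller distance.
- **(F2)** Seen from a core point, all core points are closer than all targets.
- **(F3)** Within the core list, one step toward a destination strictly reduces the distance to it. The same holds within the list of targets of one type.

For (F3) in the core, suppose the destination is $g\ge1$ positions away. The squared distance is at least $g^2J^2$ before the step, and at most $(g-1)^2J^2+V^2<g^2J^2$ after it. For targets the claim is immediate.

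All squared distances are integers bounded by a polynomial in $N$. For a large constant $C$, perturb each coordinate independently by a random element of a grid of $N^C$ values in $[0,N^{-C}]$. This preserves every strict inequality between distances. By the Schwartz–Zippel lemma, it makes all distances unique with probability $1-O(1/N)$.

**Part (a).** Add the following edges:

1. from every point to its at most two neighbors in its list, and to the hub;
2. from the hub and from every helper to one target of each type;
3. from every source to the $k$ helpers whose sets cover $U_p$.

Destinations in a point's own list are covered by (F3). For a target, the hub covers all other destinations, by (F1) and (F2). For the hub and the helpers, the edges of item 2 cover all targets. For a source $p$, the hub covers the targets whose type is outside $U_p$, and the $k$ helpers cover the remaining targets.

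Thus a source needs at most $k+3$ edges. The total number of edges is at most $3|P|+(N+|R|)+k|P|\le(k+4)|P|$.

**Part (b).** Fix a source $p$ and a set $\Gamma\not\ni p$ of at most $D$ points that contains no helper of the stated kind. We refer to points by their labels, so this choice is independent of the numberings $\pi_r$. By (F1), a target of type $r\in U_p$ can be covered for $p$ only by

- a target of type $r$,
- a helper $s$ with $r\in S_s$, or
- a source $p'$ with $r\in U_{p'}$ and $\pi_r(p')>\pi_r(p)$.

Each target or helper in $\Gamma$ affects at most $u/(4D)$ types of $U_p$. For targets, this uses $u\ge4D$, which follows from (1). Together they affect at most $u/4$ types.

Let $c_r$ count the sources $p'\in\Gamma$ with $r\in U_{p'}$. Since $\sum_{r\in U_p}c_r\le\lambda uD$, at most $u/4$ types of $U_p$ have $c_r>4\lambda D$.

At least $u/2$ types remain. Each of them is left entirely uncovered with probability $1/(c_r+1)\ge1/Y$, independently of the others. By a Chernoff bound, at least $u/(4Y)$ types are entirely uncovered, except with probability
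$$e^{-u/(16Y)}\le(4N)^{-(D+3)}.$$
There are at most $(4N)^{D+1}$ choices of $(p,\Gamma)$. So with probability $1-O(1/N)$, every choice leaves at least
$$\frac{u}{4Y}\cdot\frac N{|R|}\ge4\epsilon N>\epsilon(|P|-1)$$
points uncovered, and no such $\Gamma$ is an $\epsilon$-cover. ∎

### 2.2 Creating a Gap

We use the following result as a black box.

**Fact 5 (Rubinstein [13, Theorem 3.1]).** *For every $T\in[2,h]$ there is a computationally efficient protocol for disjointness of subsets of $[h]$ of the following form. Merlin sends Alice $O(h\log T/T)$ bits. Alice and Bob toss $O(\log h)$ shared coins. Bob sends Alice $O(T\log T)$ bits, and Alice accepts or rejects. If the sets are disjoint, some message from Merlin makes Alice always accept. Otherwise, for every message from Merlin, she accepts with probability at most $1/2$.*

Let $\mathcal A,\mathcal B$ be families of $n_0$ subsets of $[c\log n_0]$. A *list sequence* over $\mathbb Z_Q$ is a tuple $b=(b_1,\dots,b_m)$ of subsets of $\mathbb Z_Q$. A string $a\in\mathbb Z_Q^m$ *agrees* with $b$ at position $i$ if $a_i\in b_i$.

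**Claim 6.** *For all constants $c>0$ and $\eta\in(0,1)$ there is a constant $Q_0\ge2$ with the following property. Fix $t\ge2$, put $K=2^{t-1}$ and $Q=KQ_0^t$, and let $30K\ln n_0\le m=O(\log n_0)$. In time $\tilde O(n_0^{1+\eta})$ we can assign a string in $\mathbb Z_Q^m$ to each $A\in\mathcal A$, and at most $n_0^\eta$ list sequences to each $B\in\mathcal B$, with all lists of size at most $Q/K$. With probability $1-O(1/n_0)$, for all $A$ and $B$:*

- *if $A\cap B=\emptyset$, the string of $A$ agrees with some sequence of $B$ at all $m$ positions;*
- *otherwise, it agrees with each sequence of $B$ at no more than $m/K$ positions.*

*Proof.* Apply Fact 5 with a constant $T$ large enough that Merlin has at most $n_0^\eta$ possible messages. Let $Q_0$ bound the number of Bob's messages, and identify $t$-tuples of his messages with elements of a fixed subset of $\mathbb Z_Q$ of size $Q/K$.

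For each position $i$, draw $t$ independent outcomes of the coins. Let $a_i$ be the tuple of messages that Bob sends on input $A$. For each $B$ and each message from Merlin, let $b_i$ be the set of tuples for which Alice, holding $B$, accepts all $t$ times.

The first property is the completeness of the protocol. If $A$ and $B$ intersect, the positions agree independently, each with probability at most $2^{-t}=1/(2K)$. More than $m/K$ agreements then occur with probability at most $e^{-m/(6K)}\le n_0^{-5}$. A union bound finishes the proof. ∎

### 2.3 Making Many Hard Nodes

We now fix the parameters for both theorems. Given $\delta$, let $c$ be the constant for which the relevant conjecture rules out time $O(n_0^{2-\delta/2})$. Put $\eta=\delta/10$ and $\rho=\lceil4/\eta\rceil$, and take $Q_0$ from Claim 6. Define
$$\alpha=\frac1{4\log_2(4Q_0)},\qquad t=\lfloor2\alpha\log_2(1/\epsilon)\rfloor,\qquad K=2^{t-1},\qquad Q=KQ_0^t .$$
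Then $KQ\le(4Q_0)^t\le\epsilon^{-1/2}$ and $K\ge\epsilon^{-2\alpha}/4$. Choose $\epsilon_0$ so that every $\epsilon\le\epsilon_0$ satisfies
$$32\rho KQ\le1/\epsilon\qquad\text{and}\qquad K\ge64\,\epsilon^{-\alpha}.\tag{2}$$
Finally, put
$$D=\min\Big\{\frac{kK}8,\ \frac1{256\epsilon}\Big\},\qquad m=\lceil30\epsilon^{-2}\ln n_0\rceil,\qquad M=\lceil n_0^\eta\rceil .$$
By (2), we have $D\ge1$ and $\Delta\le D/8$. We assume throughout that $n_0$ is large.

**Lemma 7.** *For any nonempty $\mathcal A'\subseteq\mathcal A$, we can build in time $\tilde O(n_0^{1+2\eta})$ a dataset of at most $4N$ points in $O(\log N)$ dimensions, where $n_0^{1+2\eta}\le N=\tilde O(n_0^{1+2\eta})$. Each $A\in\mathcal A'$ owns $\lceil N/|\mathcal A'|\rceil$ sources, and each helper is labeled by a set in $\mathcal B$. With probability $1-o(1)$, distances are unique and the following hold.*

*(a) If $A$ is disjoint from some set in $\mathcal B$, then each of its sources has $k_0(p)\le k+3$. If this is true of every $A\in\mathcal A'$, then $\mathrm{OPT}_0\le k+4$.*

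*(b) Every $\epsilon$-cover of size at most $D$ for a source of $A$ contains a helper whose label is disjoint from $A$.*

*Proof.* Apply Claim 6, and draw a pool of independent uniform *shifts* $\sigma_1,\dots,\sigma_M\in\mathbb Z_Q^m$. For $j\neq j'$, the difference $\sigma_j-\sigma_{j'}$ is uniform. So, with probability $1-o(1)$, the following hold for all $j\ne j'$, all strings $a,a'$ (possibly equal), and all sequences $b$:
$$\#\{i: a_i+\sigma_{j,i}=a'_i+\sigma_{j',i}\}\le 2m/Q,\tag{3}$$
$$\#\{i: a_i+\sigma_{j,i}\in b_i+\sigma_{j',i}\}\le 2m/K.\tag{4}$$
Indeed, there are $O(n_0^3)$ such statements. By a Chernoff bound, each fails with probability at most $e^{-m/(3Q)}\le n_0^{-10}$.

**The set system.** Let $R=[k]\times[m]\times\mathbb Z_Q$. We call the first coordinate of a type its *group*. Put $N=|R|\,kM\lceil n_0^{1+\eta}\rceil$.

For every sequence $b$, group $g$ and index $j\in[M]$, create a helper. Label it by the set in $\mathcal B$ that produced $b$, and give it the set
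$$S_{b,g,j}=\{(g,i,y+\sigma_{j,i}): i\in[m],\ y\in b_i\}.$$
There are at most $N/|R|$ helpers.

For every $A\in\mathcal A'$, with string $a$, create $\lceil N/|\mathcal A'|\rceil$ sources. Each source $p$ draws its own independent uniform indices $j_1,\dots,j_k\in[M]$ and receives the set
$$U_p=\{(g,i,a_i+\sigma_{j_g,i}): g\in[k],\ i\in[m]\}.$$
There are between $N$ and $2N$ sources, and $u=km$.

**Overlaps.** Two given sources draw the same index in at least $\rho$ groups with probability at most $(k/M)^\rho=O(n_0^{-4})$. There are $O(n_0^{2.5})$ pairs of sources, so with probability $1-o(1)$ this happens for no pair.

In a group where their indices differ, two sources share at most $2m/Q$ types, by (3). We may therefore take $\lambda=\rho/k+2/Q$. This gives
$$Y=1+4\lambda D\le1+\rho K/2+8D/Q\le\rho K+8D/Q.$$
Since $|R|/u=Q$, inequality (2) and the definition of $D$ give
$$16Y|R|/u\le16\rho KQ+128D\le1/\epsilon .$$
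In particular $16Y\le1/\epsilon$. We also have $D+3\le1/\epsilon$ and $\ln(4N)\le2\ln n_0$. Both conditions in (1) follow, so Lemma 4 applies.

**Conclusion.** If $A$ is disjoint from some $B$, then $a$ agrees everywhere with some sequence $b$. The $k$ helpers $(b,g,j_g)$, for $g\in[k]$, then cover $U_p$. Part (a) follows from Lemma 4(a).

For part (b), Lemma 4(b) provides a helper $(b,g,j)$ that shares more than $u/(4D)\ge2m/K$ types with $U_p$. By (4), we must have $j=j_g$. The shared types then correspond exactly to the positions at which $a$ agrees with $b$. By Claim 6, the label of this helper is disjoint from $A$. ∎

*Proof of Theorem 1.* Suppose the algorithm exists. We use it to solve the Hitting Set problem. Start with $\mathcal A'=\mathcal A$, and repeat the following for $C\log n_0$ rounds, where $C$ is a large constant, or until $\mathcal A'$ is empty.

1. Build the dataset of Lemma 7 for $\mathcal A'$. Run the algorithm on it, stopping it if it exceeds its time bound.
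2. For each output edge from a source of $A$ to a helper labeled $B$, test whether $A\cap B=\emptyset$. If so, delete $A$ from $\mathcal A'$.

Report that a hitting set exists if and only if $\mathcal A'$ is nonempty at the end.

**Correctness.** A set that intersects every member of $\mathcal B$ is never deleted. So the answer is always correct when such a set exists.

Suppose that none exists. By Lemma 7(a), in each round, with probability at least $2/3-o(1)$, the dataset has the stated properties and the algorithm succeeds. Its output then has at most $4N\Delta\le DN/2$ edges. Hence fewer than $N/2$ sources have degree greater than $D$.

There are at least $N$ sources, and all sets in $\mathcal A'$ own equally many. So more than half of these sets own a source of degree at most $D$. By Lemma 7(b), all such sets are deleted. After $\lceil\log_2n_0\rceil+1$ successful rounds, $\mathcal A'$ is empty. With high probability, that many rounds succeed.

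**Runtime.** The total time is $\tilde O(n_0^{(1+2\eta)(2-\delta)})$. Since $(1+\delta/5)(2-\delta)<2-\delta/2$, this contradicts the choice of $c$. ∎

*Proof of Theorem 2.* Run one round of the procedure above with $\mathcal A'=\mathcal A$, and report a disjoint pair if one is found.

Suppose some $A$ is disjoint from a set in $\mathcal B$. It owns at least $n_0^{2\eta}>\log(4N)$ sources, and by Lemma 7(a) each has $k_0(p)\le k+3$. If the algorithm succeeds, one of these sources has degree at most $\Delta\le D$. By Lemma 7(b), its edges reveal a disjoint pair.

There are no false positives, so a constant number of repetitions solves Orthogonal Vectors with probability $2/3$. The time is $O(n_0^{2-\delta/2})$, which contradicts the choice of $c$. ∎

## 3 Sparser Graphs in Subquadratic Time

We now prove Theorem 3. Write $L=\log_2(1/\epsilon)$. Until the last step of the proof, we assume $n\ge\epsilon^{-2}$.

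We work with a list $W$ of $w=\lceil C\epsilon^{-4}\ln n\rceil$ independent uniform samples from $P$, where $C$ is a large constant. Repeated samples count as separate elements. We compute all distances between $P$ and $W$ once. The remaining task is to find, for many nodes at once, a point that covers a good share of each node's uncovered samples.

### 3.1 Limiting the Reach of Every Point

For a probability distribution $\nu$ on $P$, let $\nu(s,r)=\nu\{x:d(x,r)\le d(s,r)\}$. For an integer $K\ge2$, let
$$T_s=\{r\in W:\nu(s,r)\le1/K\}.$$
These are the samples for which $s$ is unusually close, as measured by $\nu$. We want a $\nu$ that makes all of these sets small. This is an approximate stable lottery in the sense of [7]. We include a proof because we need near-linear time.

**Claim 8.** *In time $n\operatorname{poly}(w,K,\log n)$ we can find $\nu$ such that $|T_s|\le12w/K$ for every $s\in P$.*

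*Proof.* Define $F(\nu,s)=\frac1w\sum_{r\in W}(1-\nu(s,r))^K$. Each summand is the probability that $K$ independent draws from $\nu$ are all strictly farther from $r$ than $s$ is. By symmetry among $K+1$ draws, $\mathbb E_{s\sim\nu}F(\nu,s)\le1/K$.

Start with weight $1$ on each point and run $I=\lceil K\ln n\rceil$ rounds. In round $i$, let $\nu_i$ be proportional to the weights, and multiply the weight of each $s$ by $1+F(\nu_i,s)$. After sorting $P$ by distance to each sample, a round can be carried out with prefix sums.

The total weight ends at most $n(1+1/K)^I\le e^{2I/K}$. Since $1+x\ge2^x$ on $[0,1]$, every $s$ satisfies
$$\sum_iF(\nu_i,s)\le \frac{2I}{K\ln2}<\frac{3I}K.$$
The slack in the last inequality absorbs rounding to $O(\log n)$ bits.

Let $\nu$ be the average of the $\nu_i$. Since $F$ is convex in its first argument, $F(\nu,s)\le3/K$. Each $r\in T_s$ contributes at least $(1-1/K)^K\ge1/4$ to the sum defining $F(\nu,s)$, which proves the claim. ∎

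### 3.2 Finding One Good Edge for Every Node

We need the following form of multidimensional divide-and-conquer [4].

**Claim 9.** *Consider $z\le 2^h$ items, each a query or a candidate, and each with $t$ real coordinates. We can list bicliques of total size $O\big(z\binom{h+t}{t}\big)$ that partition the query–candidate pairs in which the candidate is strictly smaller in every coordinate. The time is $O\big(z\binom{h+t}{t}(h+1)\big)$.*

*Proof.* If $t=0$, output a single biclique. If $z\le1$, stop. Otherwise, sort by the last coordinate, placing queries first among ties, and split the items into two halves. Recurse on each half. Also recurse, without the last coordinate, on the candidates of the first half together with the queries of the second half.

Each required pair is produced exactly once, and no other pair is produced. The number of calls involving one item satisfies $f(h,t)\le1+f(h-1,t)+f(h,t-1)$, with $f(0,t)=f(h,0)=1$. Hence $f(h,t)\le2\binom{h+t}{t}-1$. ∎

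Put $\Lambda=\lceil3360\,L\epsilon^{-\delta}\rceil$. Let $k\ge1$ be an integer with $K:=\Lambda k\le1/\epsilon$, and take the sets $T_s$ from Claim 8. Suppose that each node $p$ in some set $P'\subseteq P$ has a set $U_p\subseteq T_p$ with $|U_p|\ge\epsilon w/2$.

Let $U_{p,s}$ be the set of samples in $U_p$ that $s$ covers for $p$. For such a sample $r$ we have $\nu(s,r)\le\nu(p,r)\le1/K$. Therefore
$$U_{p,s}\subseteq T_s.\tag{5}$$
Call $s$ *good* for $p$ if $|U_{p,s}|\ge|U_p|/K$, and *excellent* for $p$ if $|U_{p,s}|\ge|U_p|/(4k)$. Excellent points are good.

**Lemma 10.** *In expected time $n^{2-\delta}\operatorname{poly}(1/\epsilon,\log n)$, and with probability at least $1-n^{-2}$, we can find a good point for every $p\in P'$ that has an excellent point.*

*Proof.* Split $P'$ into $O(L)$ classes, each satisfying $\mu\le|U_p|/w<2\mu$ for some $\mu\in[\epsilon/2,1]$. We treat each class separately. Put
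$$t=\lfloor\log n/\log(1/\epsilon)\rfloor\ge 2,\qquad Z=\lceil4k/\mu\rceil\le5k/\mu .$$
A *trial* consists of the following steps.

1. Draw independent uniform elements $r_{i,j}$ of $W$, for $i\in[t]$ and $j\in[Z]$. Each tuple $(j_1,\dots,j_t)\in[Z]^t$ names a *bucket*.
2. Put a node $p$ of the class into that bucket, as a query, if all $r_{i,j_i}$ lie in $U_p$. Put a point $s\in P$ into it, as a candidate, if all $r_{i,j_i}$ lie in $T_s$.
3. Apply Claim 9 in each nonempty bucket, with coordinates $d(\cdot,r_{i,j_i})$ for $i\in[t]$.
4. For each $p$, test the candidates that share a biclique with it, and stop at the first good one.

We run $2^t\lceil3\ln n\rceil$ independent trials.

**Correctness.** By (5), a bucket produces the pair $(p,s)$ if and only if all of its $r_{i,j_i}$ lie in $U_{p,s}$. Suppose $s$ is excellent for $p$. For each $i$, some $r_{i,j}$ lies in $U_{p,s}$ with probability at least $1-(1-\mu/(4k))^Z>1/2$. So a trial produces $(p,s)$ with probability at least $2^{-t}$. The probability that all trials fail for $p$ is at most $n^{-3}$, and we take a union bound over $p$.

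**Runtime.** The buckets containing an item form a product set. They can be listed in time $O(tZ)$, plus $O(t)$ per bucket. In one trial, in expectation:

- a query enters at most $(2\mu Z)^t\le(10k)^t$ buckets;
- a candidate enters at most $(12Z/K)^t\le(120k/(\epsilon K))^t$ buckets;
- a pair $(p,s)$ with $s$ not good for $p$ is produced at most $(2\mu Z/K)^t\le(10k/K)^t$ times.

We have $\epsilon K\le1$ and $\epsilon^{-t}\le n$. So the total size of the buckets and the number of failed tests are both $O(n^2(120k/K)^t)$ in expectation. This quantity is at least $n$, so it also accounts for the setup cost per item, up to the factor $tZ$. Each test takes $O(w)$ time, and each query has at most one successful test per trial.

A bucket holds at most $2n$ items, so we may take $h\le(t+1)L+2\le4tL$ in Claim 9. Then $\binom{h+t}{t}\le(5eL)^t\le(14L)^t$. Summing over the trials, and omitting factors of $\operatorname{poly}(1/\epsilon,\log n)$, the expected time is at most
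$$n^2\Big(2\cdot14L\cdot\frac{120k}K\Big)^t=n^2\Big(\frac{3360L}{\Lambda}\Big)^t\le n^2\epsilon^{\delta t}\le n^{2-\delta}\epsilon^{-\delta}.$$
The last step uses $\epsilon^{t+1}<1/n$. ∎

### 3.3 The Full Construction

As a fallback, we use Algorithm 1 of [3]. Its analysis (the proof of Theorem 2 there) shows the following. With $O(n\log n/\epsilon)$ time and distance evaluations, and with probability $1-1/n$, it gives all but fewer than $\lceil4/\epsilon\rceil$ nodes an $\epsilon$-cover of size at most $\lceil4/\epsilon\rceil$. It connects the leftover nodes to all of $P$.

**Algorithm 1.**

1. Run the fallback, and let $X$ be its set of leftover nodes. Draw $W$.
2. For $k=1,2,4,\dots$, as long as $K=\Lambda k\le1/\epsilon$:
   - (a) Compute $\nu$ by Claim 8. Add to $X$ every $p$ with $\nu(\{p\})>1/(2K)$.
   - (b) For each $p\notin X$, let $\Gamma_p$ consist of $\lceil2K\ln(32/\epsilon)\rceil$ draws from $\nu$, omitting $p$ itself. Redraw until at most $\epsilon w/16$ samples outside $T_p$ are uncovered. Let $U_p$ be the set of uncovered samples in $T_p$, other than copies of $p$.
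   - (c) Repeatedly apply Lemma 10 to the nodes with $|U_p|>3\epsilon w/4$ that have not been dropped. If a good $s$ is found for $p$, add it to $\Gamma_p$ and remove $U_{p,s}$ from $U_p$. Otherwise, drop $p$ for this value of $k$.
   - (d) Record $\Gamma_p$ for every $p\notin X$ that was not dropped.
3. Give each $p\notin X$ the smallest of its recorded sets and its fallback cover.
4. Make $X$ a clique. Add an edge to each $r\notin X$ from its nearest point in $X$, if $X$ is nonempty.

*Proof of Theorem 3.* **Runtime.** In Step 2(b), consider a sample $r\notin T_p$. Since distances are unique and $\nu(\{p\})\le 1/(2K)$, the points strictly closer to $r$ than $p$ have $\nu$-mass greater than $1/(2K)$. So $r$ stays uncovered with probability at most $\epsilon/32$. By Markov's inequality, each attempt succeeds with probability at least $1/2$.

In Step 2(c), each added point shrinks $U_p$ by a factor of at least $1-1/K$. The step therefore ends after $O(KL)$ rounds, and $|\Gamma_p|=O(KL)$. Over all values of $k$, there are $O(L/\epsilon)=O(n)$ calls to Lemma 10. This gives the time bound, and all calls succeed with probability $1-O(1/n)$.

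Step 2(a) adds fewer than $2K$ nodes to $X$, so $|X|=O(1/\epsilon)$ in total. Outside the fallback, the algorithm evaluates $n(w+|X|)$ distances.

**Correctness.** Apply Hoeffding's inequality with a union bound over all $p$ and all sets $\Gamma$ of size $O(\epsilon^{-2})$. With probability $1-O(1/n)$, for every such pair, the fraction of $W$ that $\Gamma$ leaves uncovered is within $\epsilon/16$ of the corresponding fraction of $P$. Here $p$ itself is never counted as uncovered.

A recorded set leaves at most $13\epsilon w/16$ samples uncovered. Hence it leaves at most $14\epsilon n/16\le\epsilon(n-1)$ points uncovered, and it is an $\epsilon$-cover.

Now let $p\in X$ and $r\neq p$. Either $p$ has an edge to $r$, or the point of $X$ nearest to $r$ is an out-neighbor of $p$ that covers $r$. So the output is $(1-\epsilon)$-almost navigable.

**Degree.** Let $p\notin X$, and let $k$ be the least power of two with $k\ge k_{\epsilon/2}(p)$. If $\Lambda k>1/\epsilon$, the fallback cover already has size $O(\Lambda k)$.

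Otherwise, this value of $k$ is tried. An optimal $(\epsilon/2)$-cover for $p$ leaves at most $9\epsilon w/16$ samples uncovered. While $|U_p|>3\epsilon w/4$, it therefore covers at least a quarter of $U_p$, and one of its at most $k$ members is excellent. Thus $p$ is never dropped, and it records a set of size $O(\Lambda kL)=O(\Phi\cdot k_{\epsilon/2}(p))$.

Because of the fallback, every $p\notin X$ also has degree $O(1/\epsilon)$. The nodes of $X$ have at most $|X|^2+n=O(n)$ edges in total. Since $\mathrm{OPT}_{\epsilon/2}\ge1$, both degree bounds follow.

**Small inputs.** If $n<\epsilon^{-2}$, compute all distances and run ordinary greedy set cover at each node, in $\operatorname{poly}(1/\epsilon)$ time. While more than $\epsilon(n-1)$ points are uncovered, some point covers at least a $1/(2k_{\epsilon/2}(p))$ fraction of them. Greedy therefore finds an $\epsilon$-cover of size $O(L\,k_{\epsilon/2}(p))$. Each node keeps the smaller of this cover and its fallback neighborhood. ∎

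## 4 Discussion

Almost navigability removes the quadratic cost of building a graph of worst-case optimal size. Assuming the Hitting Set Conjecture, it does not remove the quadratic cost of building a graph whose size is near-optimal for the given dataset. Our hard instances are artificial, so they do not rule out fast, sparse constructions on particular benchmarks.

The upper and lower bounds agree in form, but not in their exponents. In time $\tilde O(n^{2-\delta})$, Theorem 3 loses a factor of about $\epsilon^{-\delta}$. Theorem 1 forces a loss of $\Omega(\epsilon^{-\alpha})$, where $\alpha$ depends on the unspecified constant $c$ in the conjecture. We do not know the true exponent, even for near-linear time algorithms. We also do not know whether the average-degree bound of Theorem 1 follows from SETH alone.
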